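# A Sharp Factor of Two for Closed Safe Sets, and Π¹₁-Completeness for Closed Targets, in Set-Based Stochastic Reach-Avoid Verification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xue and Ong proved that, for continuous dynamics and open safe and target sets, a reach-avoid probability above $\epsilon$ on a compact initial set is witnessed by one barrier certificate. We determine what survives without openness. If the target is open and the safe set is any Borel set, a certificate exists for the threshold $2\epsilon-1$ whenever $\epsilon>1/2$. This doubling of the failure probability is optimal in the worst case, both for barrier certificates and for every sound proof system with machine-checkable proofs. If the target is closed, no positive threshold is guaranteed: distinguishing worst-case probability one from zero is $\Pi^1_1$-complete for polynomial systems. Both complexity lower bounds hold for fixed contracting systems that are linear in the state and polynomial in a uniform scalar disturbance. The safe and target sets are fixed boxes, and only the initial segment varies.

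## I. Introduction

A reach-avoid specification asks a stochastic system to enter a target before it leaves a safe set. Barrier certificates prove lower bounds on the probability of this event, and converse theorems say when a true bound has such a proof.

For one initial state, the converse theorem of Xue [2] needs no topological assumption on the two sets. Xue and Ong [1] extended it to compact initial sets when the dynamics are continuous and both sets are open. They describe openness of the safe set as a convention and leave the relaxation of their assumptions to future work. Constraints are often written with non-strict inequalities, so it matters whether their theorem extends to closed sets, possibly with a different kind of certificate.

This paper shows that it does not, and finds the exact loss. Let $p_*$ be the worst-case reach-avoid probability over a compact initial set, and let the dynamics be continuous in the state. The main contributions are as follows.

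1. For an open target and any Borel safe set, both barrier-like conditions of [1] certify every positive threshold below $2p_*-1$ (Theorem 1). A four-dimensional example shows that they can fail at every threshold above it.
2. For polynomial systems with semialgebraic sets and an open target, an algorithm that accepts whenever $p_*\ge a$, and never when $p_*\le b$, exists **if and only if $b<2a-1$** (Theorem 2). Thus no effective proof system improves the factor of two.
3. For a closed target, distinguishing $p_*=1$ from $p_*=0$ is **$\Pi^1_1$-complete**, even for two fixed contracting matrices selected by a fair coin (Theorem 3). Hence no class of certificates with an arithmetical correctness condition is sound and complete, even if a certificate may contain infinitely many continuous functions.

Both losses are caused by the passage from one initial state to a set. They vanish for finite initial sets.

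### Related Work

The two conditions studied here come from [2] and [3]. Their necessity over a continuum of initial states was raised in [5] and proved for open sets in [1]. Xue [4] then obtained continuous and polynomial certificates under uniform absolute continuity of the transitions, again for open sets.

**From Undecidability to Sharp Thresholds.** Threshold problems for products of matrices are undecidable in fixed dimension [6]. For probabilistic programs with countably many states, almost-sure termination is $\Pi^0_2$-complete, while strict lower bounds on the termination probability are semidecidable [7]. In that setting any probability gap restores semidecidability, whereas our lower bounds hold with a constant gap. The closest $\Pi^1_1$-completeness result we know is that of Majumdar and Sathiyanarayana [8], on finite expected running time under all schedulers. Our systems have no scheduler and no conditional branching.

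Several tools are borrowed. Lemma 2 is the compactness argument of [1]. Grid approximation of semialgebraic volumes appears in [9]. Encoding Diophantine equations by matrix products is a known technique; see [10]. Lemma 7 is an effective form of Hurewicz's theorem on compact sets of rationals [11, Section 27].

Throughout, $\mathbb N=\{0,1,\dots\}$, $\mathbf 1$ is the all-ones vector, and "c.e." means computably enumerable. A box is a product of bounded intervals. A $\Pi^0_2$ statement has the form $\forall j\,\exists k\,R$ with $R$ decidable. A $\Pi^1_1$ (respectively $\Sigma^1_1$) statement is an arithmetical statement preceded by a universal (respectively existential) quantifier over $\mathbb N^{\mathbb N}$. A $\Pi^0_2$-complete set is not c.e., and a $\Pi^1_1$-complete set is not $\Sigma^1_1$ [12].

## II. Preliminaries

This section fixes the model, recalls the two barrier-like conditions, and defines verification by arbitrary algorithms.

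### A. Stochastic Systems

Consider
$$x(k+1)=f(x(k),\theta(k)),\qquad k\in\mathbb N,$$
with $x(k)\in\mathbb R^n$ and i.i.d. disturbances $\theta(k)$. Write $\mathbb P_x$ for probabilities when $x(0)=x$, and put $Pv(x)=\mathbb E_\theta[v(f(x,\theta))]$. The following assumption is in force throughout.

**Assumption 1.**

1. $f$ is continuous in $x$ and measurable in $\theta$.
2. The safe set $\mathcal X$ and the target $\mathcal X_r\subseteq\mathcal X$ are Borel.
3. The initial set $\mathcal X_0\subseteq\mathcal X\setminus\mathcal X_r$ is nonempty and compact.

Let $\tau$ be the least $k$ such that $x(k)\in\mathcal X_r$ and $x(0),\dots,x(k)\in\mathcal X$, with $\tau=\infty$ if there is none. Put $\mathbb P_{\rm RA}(x)=\mathbb P_x(\tau<\infty)$ and
$$p_*=\inf_{x\in\mathcal X_0}\mathbb P_{\rm RA}(x),\qquad c_*=\sup_N\inf_{x\in\mathcal X_0}\mathbb P_x(\tau\le N).$$
Then $c_*\le p_*$, with equality if $\mathcal X_0$ is finite.

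### B. Barrier-Like Conditions

Both conditions ask for a Borel function $v$ with
$$v\ge\epsilon\text{ on }\mathcal X_0,\qquad v\le1\text{ on }\mathcal X_r,\qquad v\le0\text{ outside }\mathcal X.$$
They differ on $\mathcal X\setminus\mathcal X_r$.

- **(A)** $v$ is bounded on $\mathcal X$, and $v\le\gamma Pv$ on $\mathcal X\setminus\mathcal X_r$ for some $\gamma\in(0,1)$.
- **(B)** $v\le Pv$ and $v\le Pw-w$ on $\mathcal X\setminus\mathcal X_r$ for some bounded Borel $w$.

By [1], both are feasible if $\mathcal X$ and $\mathcal X_r$ are open and $\mathbb P_{\rm RA}>\epsilon$ on $\mathcal X_0$.

### C. Verification by Arbitrary Methods

In a *polynomial instance*, $f$ is a polynomial map with rational coefficients and the three sets are semialgebraic over $\mathbb Q$. The disturbance is scalar. It is either uniform on $[0,1]$ or finitely supported with rational atoms and weights.

Fix rationals $0\le b<a\le1$. An *$(a,b)$-verifier* for a class of instances is an algorithm that accepts every instance with $p_*\ge a$ and none with $p_*\le b$. It may run forever when it does not accept. If a sound proof system with machine-checkable proofs can prove $p_*>b$ whenever $p_*\ge a$, then proof search is such a verifier.

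Our lower bounds use very restricted instances. A *linear family* consists of:

- one system $x(k+1)=A(\theta(k))x(k)$, where $A$ has entries in $\mathbb Q[\theta]$ and induced norm $\|A(\theta)\|_\infty\le1/2$ on $[0,1]$;
- one pair of rational boxes $\mathcal X_r\subseteq\mathcal X$ with nonempty interiors;
- a computable sequence of initial sets, each a line segment with rational endpoints.

## III. A Converse Theorem for Arbitrary Safe Sets

We first identify the best threshold that (A) and (B) can certify, and then compare it with $p_*$.

### A. The Best Certifiable Threshold

**Lemma 1.** Let $\epsilon>0$. If $\epsilon<c_*$, then (A) and (B) are feasible. If either is feasible, then $\epsilon\le c_*$.

*Proof.* If $\epsilon<c_*$, choose $N$ and $\gamma\in(0,1)$ with $\gamma^N\inf_{\mathcal X_0}\mathbb P_x(\tau\le N)\ge\epsilon$. As in [1, 2], take $v(x)=\mathbb E_x[\gamma^\tau]$, where $\gamma^\infty=0$. This function is at least $\epsilon$ on $\mathcal X_0$, equals $1$ on $\mathcal X_r$, and vanishes outside $\mathcal X$. Elsewhere, $0\le v=\gamma Pv$. So (A) holds, and (B) holds with $w=\gamma v/(1-\gamma)$.

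Conversely, suppose that $v\le M$ for some $M>0$, that $v\le1$ on $\mathcal X_r$, that $v\le0$ outside $\mathcal X$, and that $v\le\gamma Pv$ elsewhere. Induction on $N$, using the Markov property, gives
$$v(x)\le\mathbb P_x(\tau\le N)+M\gamma^N\qquad(x\in\mathbb R^n).$$
Hence $\inf_{\mathcal X_0}v\le c_*$, which settles (A).

Under (B), let $M=\sup|w|$. Then $v\le\max\{1,2M\}$. For $\eta>0$ put $u=v+\eta(w-M)\le v$. On $\mathcal X\setminus\mathcal X_r$,
$$Pu\ge u+\eta v\ge(1+\eta)u.$$
The preceding paragraph applies to $u$ with $\gamma=1/(1+\eta)$ and gives $\epsilon-2\eta M\le c_*$. Let $\eta\to0$. ∎

### B. The Factor of Two

**Lemma 2.** Let $\sigma$ be the first hitting time of an open set, and let $K$ be nonempty and compact. Then $\mathbb P_x(\sigma<\infty)$ attains its minimum on $K$, and $\inf_K\mathbb P_x(\sigma\le N)$ increases to that minimum.

*Proof.* For each disturbance sequence, the initial states with $\sigma\le N$ form an open set. By Fatou's lemma, $\mathbb P_x(\sigma\le N)$ is lower semicontinuous. So is its increasing limit, which therefore attains its minimum on $K$. For $t$ below this minimum, the increasing open sets $\{x:\mathbb P_x(\sigma\le N)>t\}$ cover $K$, so one of them contains $K$. ∎

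**Theorem 1 (Converse without an open safe set).** Let
$$\rho=\max_{x\in\mathcal X_0}\mathbb P_x\bigl(x(k)\in\overline{\mathcal X}\setminus\operatorname{int}\mathcal X_r\text{ for all }k\bigr).$$
Then $c_*\ge p_*-\rho$. If $\mathcal X_r$ is open, then
$$1-c_*\le2(1-p_*).$$
If $\mathcal X_r$ is open and $\mathbb P_{\rm RA}>\epsilon>1/2$ on $\mathcal X_0$, then (A) and (B) are feasible at the threshold $2\epsilon-1$.

*Proof.* Let $\sigma$ be the first hitting time of the open set $\operatorname{int}\mathcal X_r\cup(\mathbb R^n\setminus\overline{\mathcal X})$. By Lemma 2, $\rho$ is attained at some $x^*\in\mathcal X_0$, and $\sup_{\mathcal X_0}\mathbb P_x(\sigma>N)\to\rho$.

If $\tau<\infty$, the trajectory lies in $\mathcal X\setminus\mathcal X_r$ before time $\tau$, so $\tau\le\sigma$. Therefore
$$\mathbb P_x(\tau\le N)\ge\mathbb P_{\rm RA}(x)-\mathbb P_x(\sigma>N).$$
Taking the infimum over $\mathcal X_0$ and letting $N\to\infty$ gives $c_*\ge p_*-\rho$.

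If $\mathcal X_r$ is open, then $\tau<\infty$ implies $\sigma<\infty$. Thus $\rho\le1-\mathbb P_{\rm RA}(x^*)$, and
$$c_*\ge p_*+\mathbb P_{\rm RA}(x^*)-1\ge2p_*-1.$$
Under the strict margin, the middle expression exceeds $2\epsilon-1$, and Lemma 1 applies. ∎

**Remark 1.** Nothing is lost if $\rho=0$. In particular, nothing is lost if the target is open and $p_*=1$.

### C. Effective Upper Bounds

**Lemma 3.** Given a polynomial instance, $N$ and $j\ge1$, one can compute a function $g_{N,j}$ with
$$|g_{N,j}(x)-\mathbb P_x(\tau\le N)|\le1/j\qquad(x\in\mathbb R^n).$$
It takes finitely many rational values, on level sets that are semialgebraic over $\mathbb Q$. Consequently, $\inf_K\mathbb P_x(\tau\le N)$ is a computable real, uniformly in $N$ and in the nonempty $\mathbb Q$-semialgebraic set $K$, and $c_*>b$ is semidecidable.

*Proof.* The event $\{\tau\le N\}$ is a Boolean combination of sign conditions on polynomials in $x,\theta(0),\dots,\theta(N-1)$. For a finitely supported disturbance, sum its indicator over all disturbance words with their weights.

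For the uniform law, let $\Delta$ be the sum of the degrees of these polynomials, and split $[0,1]$ into $J$ equal cells. Fix all variables except one disturbance. Each polynomial then either vanishes identically or has at most as many zeros as its degree. So the indicator is constant on the interiors of all but at most $\Delta$ cells. Replacing that disturbance by the uniform law on the cell midpoints changes the probability by at most $\Delta/J$. Replacing all $N$ disturbances in turn costs at most $N\Delta/J$, uniformly in $x$. Take $J>jN\Delta$.

By the Tarski–Seidenberg theorem, one can decide which level sets of $g_{N,j}$ meet $K$. The remaining claims follow. ∎

**Lemma 4.** For polynomial instances, the statement $p_*\ge a$ is $\Pi^1_1$. For those with an open target, it is $\Pi^0_2$.

*Proof.* The statement is equivalent to
$$\forall x\in\mathcal X_0\ \forall j\ge1\ \exists N:\quad g_{N,j}(x)>a-2/j.$$
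Sign conditions are arithmetical in a code for $x$, so this is $\Pi^1_1$.

Now let $\mathcal X_r$ be open, let $\sigma$ be its first hitting time, and put $r(x)=\mathbb P_x(\sigma<\infty)$. Since $\tau\in\{\sigma,\infty\}$, the functions
$$h_N(x)=\mathbb P_x(\sigma\le N)-\mathbb P_x(\tau\le N)$$
increase to $r-\mathbb P_{\rm RA}$. Lemma 3 also applies to $\sigma$, by taking $\mathcal X=\mathbb R^n$.

Let $K$ range over the nonempty subsets of $\mathcal X_0$ cut out by finitely many non-strict rational polynomial inequalities. These sets are compact. We claim that $p_*\ge a$ if and only if
$$\inf_K r\ge a+\inf_K h_N\qquad\text{for all }N,K.\tag{1}$$
If $p_*\ge a$, then $r\ge a+h_N$ on $\mathcal X_0$, which gives (1). Conversely, fix $x\in\mathcal X_0$, $N$ and $j$. By Lemma 3, $x$ lies in a set defined by a conjunction of sign conditions on which $h_N$ varies by at most $4/j$. Replace each strict condition $g>0$ by $g\ge1/l$, with $l$ so large that $x$ still satisfies it, and intersect with $\mathcal X_0$. For the resulting $K$, (1) gives $r(x)\ge a+h_N(x)-4/j$. Letting $j,N\to\infty$ proves the claim.

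By Lemmas 2 and 3, the left side of (1) is the supremum of a computable sequence of reals and the right side is computable, uniformly in $N,K$. Hence (1) is $\Pi^0_2$. ∎

## IV. Lower Bounds for All Proof Systems

We construct a linear system that tests whether a real parameter $s\in[1,2]$ belongs to a given c.e. union of intervals. The parameter is the position along the initial segment. In Subsection A, the disturbance may have any law on $[0,1]$ whose support contains $0$ and $1$.

### A. A Linear System That Searches Through Intervals

Let $(W_i)_{i\in\mathbb N}$ be a standard enumeration of the c.e. subsets of $\mathbb N^3$. Put
$$U_i=\bigcup_{\nu\in W_i}\Bigl(\frac{\nu_1}{\nu_3+1},\frac{\nu_2}{\nu_3+1}\Bigr),\qquad F_i=\bigcup_{\nu\in W_i}\Bigl[\frac{\nu_1}{\nu_3+1},\frac{\nu_2}{\nu_3+1}\Bigr].$$
By the Davis–Putnam–Robinson–Matiyasevich theorem [13], there are $m\ge3$ and one integer polynomial $D$ such that
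$$(\nu_1,\nu_2,\nu_3)\in W_i\iff\exists\,\nu_4,\dots,\nu_m\in\mathbb N:\ D(i,\nu_1,\dots,\nu_m)=0.$$

The system guesses $\nu$ in a register $y\in\mathbb R^m$. A continuous disturbance does not produce exact integers, so a second register $e\in\mathbb R^m$ bounds the error. Let $Sy=(0,y_1,\dots,y_{m-1})$ and $\mathbf d=(1,0,\dots,0)$. Start from $y=e=0$ and update by
$$\begin{aligned}y^+&=\theta(y+\mathbf d)+(1-\theta)Sy,\\ e^+&=\theta e+(1-\theta)Se+2\theta(1-\theta)(2+\mathbf 1^{\mathsf T}y)\mathbf 1.\end{aligned}\tag{2}$$

**Lemma 5.** There are integer polynomials $L,R$ in $(s,i,y,e)$, of degree at most one in $s$, such that the following hold along (2) for all $i\in\mathbb N$ and $s\in[1,2]$.

1. If $L,R>0$ at some time, then $s\in U_i$. If $L,R\ge0$ at some time, then $s\in F_i$.
2. If $s\in U_i$, then almost surely $L,R>0$ at infinitely many even times.

*Proof.* **Error bound.** Both registers remain nonnegative. We show by induction that $\operatorname{dist}(y_j,\mathbb N)\le e_j$ for every $j$. Let $\nu\in\mathbb N^m$ be a coordinatewise nearest vector to $y$. The numbers $\alpha=(\nu+\mathbf d)_j$ and $\beta=(S\nu)_j$ are integers in $[0,2+\mathbf 1^{\mathsf T}y]$. By the induction hypothesis, $y_j^+$ is within $(\theta e+(1-\theta)Se)_j$ of $\theta\alpha+(1-\theta)\beta$. The latter number is within
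$$\min\{\theta,1-\theta\}\,|\alpha-\beta|\le2\theta(1-\theta)(2+\mathbf 1^{\mathsf T}y)$$
of $\alpha$ or $\beta$. Thus $\operatorname{dist}(y_j^+,\mathbb N)\le e_j^+$.

**Recurrence.** Fix $\nu\in\mathbb N^m$ and a neighborhood $O$ of $(\nu,0)$. The disturbance $0$ shifts both registers. The disturbance $1$ increments $y_1$ and changes nothing else. Since $S^m=0$, the word
$$0\,1^{\nu_m}\,0\,1^{\nu_{m-1}}\cdots0\,1^{\nu_1}$$
sends every $(y,e)$ to $(\nu,0)$. Prefix a further $0$ if necessary, so that its length $\ell$ is even.

Every neighborhood of this word in $[0,1]^\ell$ has positive probability. By uniform continuity on compact sets, for each $C$ there is therefore $\eta_C>0$ such that any state of norm at most $C$ lies in $O$ after $\ell$ steps with probability at least $\eta_C$.

Let $\mu=\mathbb E\theta\in(0,1)$ and $M=\mu I+(1-\mu)S$. This matrix has spectral radius $\mu$, and
$$\mathbb Ey^+=M\,\mathbb Ey+\mu\mathbf d,\qquad \mathbb Ee^+=M\,\mathbb Ee+2\,\mathbb E[\theta(1-\theta)]\,(2+\mathbf 1^{\mathsf T}\mathbb Ey)\mathbf 1.$$
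So $\mathbb Ey(k)$ is bounded in $k$, and then so is $\mathbb Ee(k)$. By nonnegativity and Fatou's lemma, $\liminf_j\|(y(j\ell),e(j\ell))\|_1<\infty$ almost surely.

Consequently, the conditional probabilities of being in $O$ at time $(j+1)\ell$, given the history up to time $j\ell$, almost surely have a divergent sum. By Lévy's conditional Borel–Cantelli lemma, almost surely $O$ is visited at infinitely many multiples of $\ell$.

**The test.** Define
$$L^\circ=(y_3+1)\bigl(s-3D(i,y)^2\bigr)-y_1,\qquad R^\circ=y_2-(y_3+1)s.$$
At $y=\nu\in\mathbb N^m$, we have $L^\circ<0$ unless $D(i,\nu)=0$, because $s\le2$. Hence $s\in U_i$ if and only if $L^\circ,R^\circ>0$ at some $\nu\in\mathbb N^m$. Likewise, $s\in F_i$ if and only if $L^\circ,R^\circ\ge0$ at some such $\nu$.

Choose positive integers $C_0,d_0$ so that $B=C_0(1+i+\mathbf 1^{\mathsf T}y)^{d_0}$ bounds the absolute values of all first $y$-derivatives of $L^\circ,R^\circ$ at $(s,i,y')$, whenever $s\in[1,2]$, $i\ge0$, $y\ge0$ and $\|y'-y\|_\infty\le1$. Put
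$$L=L^\circ-B\,\mathbf 1^{\mathsf T}e,\qquad R=R^\circ-B\,\mathbf 1^{\mathsf T}e.$$
By the error bound and the mean value theorem, $L$ and $R$ are at most the values of $L^\circ$ and $R^\circ$ at a nearest vector $\nu\in\mathbb N^m$. This proves part 1. If $s\in U_i$, then $L,R>0$ on a neighborhood of some $(\nu,0)$, and recurrence proves part 2. ∎

**Lemma 6.** Let $\xi^+=H(\theta)\xi+h(\theta)$, where $H,h$ have entries in $\mathbb Q[\theta]$ and $\xi(0)$ is a rational vector computable from $i$. Let $o=(o_1,o_2,o_3)$ be rational polynomials in $(s,\xi)$ of degree at most one in $s$. Then there exist:

- a matrix $A$ over $\mathbb Q[\theta]$, independent of $i$, with $\|A(\theta)\|_\infty\le1/2$ on $[0,1]$;
- rational affine maps $x^i:[1,2]\to[-\tfrac12,\tfrac12]^n$, computable from $i$,

such that, along $x^+=A(\theta)x$ started at $x^i(s)$, the first three coordinates at time $k$ form a positive multiple of $o(s,\xi(k))$.

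*Proof.* Let $d$ bound the degree of $o$ in $\xi$. Let the vector $\Phi(s,\xi)$ list $o_1,o_2,o_3$, followed by all monomials of degree at most one in $s$ and at most $d$ in $\xi$. An affine substitution in $\xi$ preserves both degree bounds. Hence
$$\Phi(s,H(\theta)\xi+h(\theta))=G(\theta)\Phi(s,\xi)$$
for a matrix $G$ over $\mathbb Q[\theta]$. Take $A=\lambda G$ and $x^i(s)=\kappa_i\Phi(s,\xi(0))$, with sufficiently small positive rationals $\lambda$ and $\kappa_i$. Then $x(k)=\kappa_i\lambda^k\Phi(s,\xi(k))$. ∎

The update (2) is affine in $(y,e)$. We apply Lemma 6 with $\xi$ consisting of $(y,e)$ and the following coordinates, all updated affinely:

- the constant $i$;
- indicators of the times $0,1,2$, starting from $(1,0,0)$, with $(t_0,t_1,t_2)^+=(0,t_0,t_1)$;
- the parity of the time, starting from $0$, with $\chi^+=1-\chi$;
- the last two disturbances, starting from $(0,0)$, with $(\zeta_1,\zeta_2)^+=(\theta,\zeta_1)$;
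- a rotating pair, starting from $(3,0)$, with $(c,c')^+=\tfrac15(3c-4c',\,4c+3c')$.

By multiplying with the indicators and the parity, we may prescribe $o$ separately at times $0,1,2$ and at later odd and even times. At times $1$ and $2$ it may involve $\theta(0)$. The initial sets will be $\mathcal X_0^i=x^i([1,2])$. All their trajectories remain in $[-\tfrac12,\tfrac12]^n$.

### B. Closed Safe Sets

**Theorem 2 (The factor of two is optimal).**

1. For each rational $\delta\in(0,1/2]$, there is a linear family with uniform disturbance, closed safe set and open target, in which $p_*\in\{1-\delta,1-2\delta\}$ for every segment. The indices with $p_*=1-\delta$ form a $\Pi^0_2$-complete set.
2. Polynomial instances with an open target have an $(a,b)$-verifier if and only if $b<2a-1$.

*Proof.* For part 1, apply Lemma 6 with
$$o=\begin{cases}(-1,\,-1,\,1),&k=0,\\ \bigl(-1,\,-1,\,(s-1)(\theta(0)-\delta)\bigr),&k=1,\\ (1-\delta-\theta(0),\,1,\,1),&k=2,\\ (L,\,R,\,1),&k\ge3,\end{cases}$$
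and take
$$\mathcal X=\{x\in[-1,1]^n:x_3\ge0\},\qquad\mathcal X_r=\{x\in(-1,1)^n:x_1,x_2,x_3>0\}.$$
The value of $o$ at time zero shows that $\mathcal X_0^i\subseteq\mathcal X\setminus\mathcal X_r$. For $s>1$ there are three cases.

- If $\theta(0)<\delta$, the trajectory is unsafe at time $1$.
- If $\delta\le\theta(0)<1-\delta$, it safely reaches the target at time $2$.
- If $\theta(0)\ge1-\delta$, it stays safe. By Lemma 5, it reaches the target almost surely if $s\in U_i$, and never otherwise.

Therefore
$$\mathbb P_{\rm RA}(x^i(s))=1-2\delta+\delta\,1_{U_i}(s)\qquad(1<s\le2).$$
For $s=1$, the state at time $1$ lies on the boundary of $\mathcal X$ and is safe, so $\mathbb P_{\rm RA}(x^i(1))\ge1-\delta$. Thus $p_*=1-\delta$ if $(1,2]\subseteq U_i$, and $p_*=1-2\delta$ otherwise.

The inclusion $(1,2]\subseteq U_i$ is $\Pi^0_2$, because it says that each $[1+1/j,2]$ is covered by finitely many enumerated intervals. For hardness, recall that deciding whether a c.e. set $E$ is infinite is $\Pi^0_2$-complete [12]. For each $j\ge1$, enumerate the interval $(1+1/j,3)$ once $E$ has produced $j$ distinct elements. These intervals cover $(1,2]$ exactly when $E$ is infinite.

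For part 2, suppose first that $b<2a-1$. Accept when Lemma 3 confirms $c_*>b$. This is a verifier, since $2p_*-1\le c_*\le p_*$ by Theorem 1.

If $b\ge2a-1$, then $a<1$. Take $\delta=\min\{1-a,1/2\}$, so that $1-\delta\ge a$ and $1-2\delta\le b$. A verifier would make the $\Pi^0_2$-complete set of part 1 c.e., which is impossible. ∎

### C. Closed Targets

A closed target can also test the equality $s=c(k)$. We have $c(k)=3\cos k\omega$, where $\cos\omega=3/5$. The number $2\cos\omega=6/5$ is not an algebraic integer, so $\omega/\pi$ is irrational. Hence
$$Q=\{c(k):k\text{ odd}\}$$
is dense in $[-3,3]$. It is listed by the computable sequence of rationals $q_d=c(2d+1)$.

**Lemma 7.** From a computable tree $T\subseteq\mathbb N^{<\mathbb N}$ one can compute an index $i$ such that $F_i\cap[1,2]\subseteq U_i\cup Q$ and
$$[1,2]\subseteq U_i\cup Q\iff T\text{ has no infinite branch}.$$

*Proof.* We assign to each finite sequence $\alpha$ a nondegenerate interval $K_\alpha=[l_\alpha,r_\alpha]$ with endpoints in $Q$. Choose $K_\varnothing\subset(1,2)$. Given $K_\alpha$, with $\alpha$ of length $d$, compute points of $Q$
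$$r_\alpha=p^\alpha_0>p^\alpha_1>p^\alpha_2>\cdots,\qquad p^\alpha_j\to l_\alpha,$$
taking $p_1^\alpha=q_d$ if $q_d\in\operatorname{int}K_\alpha$. Such points can be found by search, since $Q$ is dense. For $j\in\mathbb N$, set
$$K_{\alpha j}=[p^\alpha_{j+2},p^\alpha_{j+1}]\subset\operatorname{int}K_\alpha.$$
Distinct sequences of the same length receive intervals with disjoint interiors.

Let $W_i$ enumerate the following open intervals:

- $(0,l_\varnothing)$ and $(r_\varnothing,3)$;
- $(p^\alpha_1,p^\alpha_0)$ for every $\alpha$;
- $\operatorname{int}K_\alpha$ for every $\alpha\notin T$.

All endpoints in $[1,2]$ belong to $Q$, which gives the first claim.

Suppose $s\in[1,2]\setminus(U_i\cup Q)$. Then $s\in\operatorname{int}K_\varnothing$. Whenever $s\in\operatorname{int}K_\alpha$, we have $\alpha\in T$. Moreover, $s$ is none of the points $p_j^\alpha$ and lies outside $(p^\alpha_1,p^\alpha_0)$, so $s\in\operatorname{int}K_{\alpha j}$ for some $j$. Repeating this produces an infinite branch.

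Conversely, let $\beta$ be an infinite branch, with prefixes $\beta|d$. By compactness there is $s\in\bigcap_dK_{\beta|d}$, and it lies in the interior of each of these intervals. If $s=q_d$, then $s=p_1^{\beta|d}$, which is interior to no child of $K_{\beta|d}$. Hence $s\notin Q$.

By disjointness, $s\in\operatorname{int}K_\alpha$ only if $\alpha$ is a prefix of $\beta$. For such $\alpha$, we have $\alpha\in T$ and $s<p_1^\alpha$. So $s$ lies in no enumerated interval. ∎

**Theorem 3 (Closed targets).** There is a linear family with open safe set and closed target such that the following holds for every disturbance law on $[0,1]$ whose support contains $0$ and $1$. On each initial segment, $\mathbb P_{\rm RA}$ takes only the values $0$ and $1$, and the indices with $p_*=1$ form a $\Pi^1_1$-complete set.

In particular, this holds for the uniform law and for a fair choice between the two matrices $A(0)$ and $A(1)$.

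*Proof.* Apply Lemma 6 with
$$o=\begin{cases}(-1,\,-1,\,1),&k=0,\\ (s-c(k),\,c(k)-s,\,1),&k\text{ odd},\\ (L,\,R,\,1),&k\ge2\text{ even},\end{cases}$$
and take
$$\mathcal X=(-2,2)^n,\qquad\mathcal X_r=\{x\in[-1,1]^n:x_1,x_2\ge0\}.$$
Every trajectory from $\mathcal X_0^i$ starts outside the target and is safe forever. It is in the target at some odd time exactly when $s\in Q$. By Lemma 5,
$$\mathbb P_{\rm RA}(x^i(s))=\begin{cases}1,&s\in U_i\cup Q,\\0,&s\notin F_i\cup Q.\end{cases}$$

By Kleene's normal form, there is a uniformly computable sequence of trees $T_j$ for which $\{j:T_j\text{ has no infinite branch}\}$ is $\Pi^1_1$-complete [12]. Let $i(j)$ be the index that Lemma 7 assigns to $T_j$, and use the segments $\mathcal X_0^{i(j)}$. For these indices the two cases above exhaust $[1,2]$, and $p_*=1$ exactly when $T_j$ has no infinite branch. ∎

By Lemma 4, the complexity classes in Theorems 2 and 3 cannot be raised by passing to general polynomial instances with the same kind of target.

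**Corollary 1.** Let $\mathrm{Check}(j,C)$ be an arithmetical relation between an index $j$ of the family in Theorem 3 and a certificate $C\in\mathbb N^{\mathbb N}$. Suppose that $\mathrm{Check}(j,C)$ implies $p_*>0$. Then some instance with $p_*=1$ has no certificate. Likewise, some instance with $p_*=1$ satisfies neither (A) nor (B) at any positive threshold.

*Proof.* Otherwise the $\Pi^1_1$-complete set of Theorem 3 would equal $\{j:\exists C\ \mathrm{Check}(j,C)\}$, which is $\Sigma^1_1$. For the last statement, apply this to the relation $c_*>0$, using Lemmas 1 and 3. ∎

One sequence $C$ can encode countably many real parameters and continuous functions, the latter by their values at rational points and their local moduli of continuity. Non-strict inequalities between such functions and their one-step expectations on $\mathbb Q$-semialgebraic sets are arithmetical, because they can be tested at algebraic points. The corollary therefore covers polynomial, neural and arbitrary continuous certificates governed by such inequalities, whether or not they are computable.

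**Remark 2.** The same system shows that the other two topological assumptions of [1] admit no analogue of Theorem 1.

- *Compactness.* Replace the target of Theorem 3 by its interior. Then $\mathbb P_{\rm RA}(x^i(s))=1_{U_i}(s)$. On the half-open segments $x^i((1,2])$, $i\in\mathbb N$, distinguishing $p_*=1$ from $p_*=0$ is $\Pi^0_2$-complete.
- *Continuity.* Redefine $f$ to equal $\tfrac32\mathbf 1$ on the old closed target, and take $(1,2)^n$ as the new target. Both sets are now open, and the problem remains $\Pi^1_1$-complete.

Among continuity, compactness and the two openness assumptions, only openness of the safe set can be removed at a bounded cost in failure probability.

## V. Examples

The dimensions in Section IV are fixed but large, and we have not optimized them. For conditions (A) and (B), the full factor of two already occurs in a small system.

**Example 1.** Fix $\delta\in(0,1/2]$ and let $\theta$ be uniform on $[0,1]$. On states $(s,u,z,t)\in\mathbb R^4$, consider
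$$s^+=s,\qquad u^+=u+t\theta-s,\qquad z^+=1-t+ts(\theta-\delta),\qquad t^+=0,$$
with
$$\begin{aligned}\mathcal X&=[-2,2]^4\cap\{z\ge0\},\\ \mathcal X_r&=(-2,2)^4\cap\{u<1-\delta,\ z>0,\ t<\tfrac12\},\\ \mathcal X_0&=\{(s,0,1,1):0\le s\le1\}.\end{aligned}$$
For $k\ge1$ we have $u(k)=\theta(0)-ks$ and $t(k)=0$. Also $z(1)=s(\theta(0)-\delta)$, and $z(k)=1$ for $k\ge2$.

If $s=0$, the trajectory is always safe, and it reaches the target exactly when $\theta(0)<1-\delta$. If $s>0$, it is unsafe at time $1$ when $\theta(0)<\delta$, and it safely reaches the target when $\theta(0)>\delta$. Hence
$$\mathbb P_{\rm RA}\equiv1-\delta\quad\text{on }\mathcal X_0.$$
For $s>0$, however,
$$\mathbb P_x(\tau\le N)\le\mathbb P\bigl(\delta\le\theta(0)<1-\delta+Ns\bigr)\le1-2\delta+Ns.$$
Letting $s\downarrow0$ and using Theorem 1 gives $c_*=1-2\delta$.

At $s=0$ the system fails by never arriving, while for $s>0$ it fails by leaving the safe set. Nearby states inherit the delay from $s=0$, so a common discount factor is charged for both kinds of failure. With $\delta=1/4$, every initial state succeeds with probability $3/4$, yet by Lemma 1 neither condition certifies any threshold above $1/2$.

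More generally, let $\epsilon\in(0,1)$ and $\epsilon'>\max\{2\epsilon-1,0\}$. Choose $\delta\in(0,1/2]$ with $1-\delta>\epsilon$ and $1-2\delta<\epsilon'$. Every assumption of [1] except openness of $\mathcal X$ then holds at threshold $\epsilon$, and both conditions are infeasible at $\epsilon'$.

## VI. Conclusion

The two openness assumptions in the set-based converse theorem of [1] play different roles. With continuous dynamics, a compact initial set and an open target, an arbitrary Borel safe set at most doubles the best certifiable failure bound. No effective proof system has a better worst-case guarantee. With a closed target, even separating probability one from zero is $\Pi^1_1$-complete.

The hard instances rely on trajectories that meet a boundary with positive probability. The least dimension in which these complexity bounds hold remains to be determined.

## References

[1] B. Xue and C.-H. L. Ong. Converse barrier certificates for set-based stochastic reach-avoid verification. arXiv:2608.30318, 2026.

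[2] B. Xue. Sufficient and necessary barrier-like conditions for safety and reach-avoid verification of stochastic discrete-time systems. *Automatica*, 2026.

[3] B. Xue, R. Li, N. Zhan and M. Fränzle. Reach-avoid analysis for stochastic discrete-time systems. *American Control Conference*, 2021.

[4] B. Xue. Sufficient and necessary continuous barrier-like conditions for discrete-time stochastic reach-avoid verification. arXiv:2609.23973, 2026.

[5] Z. Cao, P. Wang, L. Ong, Đ. Žikelić, D. Wagner and B. Xue. Comparative analysis of barrier-like function methods for reach-avoid verification in stochastic discrete-time systems. arXiv:2512.05348, 2025.

[6] V. D. Blondel and V. Canterini. Undecidable problems for probabilistic automata of fixed dimension. *Theory of Computing Systems* 36, 2003.

[7] B. L. Kaminski and J.-P. Katoen. On the hardness of almost-sure termination. *MFCS*, 2015. arXiv:1506.01930.

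[8] R. Majumdar and V. R. Sathiyanarayana. Positive almost-sure termination: complexity and proof rules. *POPL*, 2024. arXiv:2310.16145.

[9] P. Koiran. Approximating the volume of definable sets. *FOCS*, 1995.

[10] P. Bell, V. Halava, T. Harju, J. Karhumäki and I. Potapov. Matrix equations and Hilbert's tenth problem. *International Journal of Algebra and Computation* 18, 2008.

[11] A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

[12] H. Rogers, Jr. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, 1967.

[13] Yu. V. Matiyasevich. *Hilbert's Tenth Problem*. MIT Press, 1993.
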